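# The exact risk of the minimum distance estimator of a normal mixing distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edelman (1988) estimated the empirical distribution function of $n$ normal means by minimum distance and obtained an integrated squared error risk of order at most $(\log n)^{-1/2}$. This bound is replaced by one that depends on the configuration of the means and holds for every configuration. Over the classes that the new bound defines, in a specified range, the minimax risk is found with its constant. The risk of Edelman's estimator itself is then determined when the means are sampled from a square integrable density $g$ with finite mean. If $g$ is bounded below by a multiple of $e^{-\epsilon|x|}$ for every $\epsilon>0$, the risk is asymptotic to $\pi^2\int g^2/(3\log n)$. If $g$ is supported by $[-M,M]$ and positive almost everywhere there, it is asymptotic to $(\pi^2/3)(\log\log n/\log n)^2\int(M^2-x^2)g^2$. In both cases the number of repeated support points of the estimator in any bounded interval is found to first order.

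*AMS subject classifications.* Primary 62G05, 62G20; secondary 62C12, 62C20.

*Key words and phrases.* Mixing distribution, minimum distance, deconvolution, exact constants.

## 1. Introduction

The problem of recovering the distribution of a collection of normal means from one observation on each goes back to Robbins (1956). Let $X_i=\theta_i+\varepsilon_i$, $1\le i\le n$, with independent standard normal errors. Let $E_n$ and $G_n$ be the empirical distribution functions of the $X_i$ and of the $\theta_i$. Write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$, and put $F_H(x)=\int\Phi(x-\theta)\,dH(\theta)$.

Edelman (1988) proposed choosing $\tilde\theta\in\mathbb R^n$ so that its empirical distribution function $\tilde G_n$ minimizes $\|F_{\tilde G_n}-E_n\|$. His Theorem 1 states that a minimizer exists and that
$$r_n=E\|\tilde G_n-G_n\|^2$$
tends to zero. The proof gives $r_n=O((\log n)^{-1/2})$ uniformly in the means.

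Later work has mostly concerned rates. Under smoothness assumptions, Carroll and Hall (1988), Zhang (1990) and Fan (1991) found optimal logarithmic rates, and Hall and Lahiri (2008) studied kernel estimators of the distribution function. Efromovich (1997) obtained sharp constants for estimating a smooth density. Without smoothness, the minimax rate in Wasserstein distance is $(\log n)^{-1/2}$ under moment conditions [Dedecker and Michel (2013)] and $\log\log n/\log n$ for bounded means [Rigollet and Weed (2019), Wu and Yang (2020)]. Since $\|H-H'\|^2\le\int|H-H'|$, these results give upper bounds of the same orders for Edelman's loss. Balabdaoui, Doss and Durot (2021) studied a criterion related to his in unlinked regression.

For the nonparametric maximum likelihood estimator, Soloff, Guntuboyina and Sen (2025) proved a logarithmic Wasserstein bound, and Zhang and Volgushev (2026) obtained faster rates at finitely supported distributions. Polyanskiy and Wu (2020) showed that this estimator has $O(\log n)$ support points when the mixing distribution is subgaussian. We know of no earlier determination, for either estimator, of the exact asymptotic risk or support size at a continuous mixing distribution.

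In Section 2, Edelman's bound will be replaced by one that is governed by the proportion of close pairs among the means. It requires no assumption on the means, and a minimax theorem shows in what sense it is best possible. The main results are in Section 3. They apply, in particular, when the means are a sample from a square integrable density $g$ with finite mean. If $\inf_x g(x)e^{\epsilon|x|}>0$ for every $\epsilon>0$, then
$$r_n\sim\frac{\pi^2}{3\log n}\int g^2(x)\,dx.\tag{1}$$
If $g$ vanishes outside $[-M,M]$ and is positive almost everywhere inside, then
$$r_n\sim\frac{\pi^2}{3}\Big(\frac{\log\log n}{\log n}\Big)^2\int(M^2-x^2)g^2(x)\,dx.\tag{2}$$
These orders are the squares of those that follow from the Wasserstein bounds. The estimator is the same in both cases and is not told $M$. Its repeated values have asymptotic density $\sqrt{\log n}/(2\pi)$ in the first case. In the second, about $\log n/(2\log\log n)$ of them lie in $[-M,M]$, and they follow the arcsine law.

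Several ingredients are borrowed. The Fourier splitting of the loss is Edelman's. Lemma 1 uses a Beurling–Selberg extremal function [Vaaler (1985), Littmann (2006)] in a positivity argument of the kind associated with Wiener [see Shapiro (1975)]. Lemma 3 is a version of the quantization formula of Bennett (1948). The use of Jensen's formula to count support points is due to Polyanskiy and Wu (2020), and the test functions of Section 3 imitate the classical treatment of Gauss quadrature. The main new step is to make the count local and exact in its leading constant.

## 2. Convergence theorems for arbitrary means

Throughout, $\tilde\theta$ is any measurable minimizer, $\phi=\Phi'$, and $C,c$ are positive constants that may change from line to line. For large $n$ put
$$T_n=(\log n)^{1/2},\qquad S_n=(\log n-3\log\log n)^{1/2},$$
so that $S_n\sim T_n$ and $e^{S_n^2/2}n^{-1/2}=T_n^{-3}$. Let $\xi_n=\|E_n-F_{G_n}\|$. A variance calculation and the definition of $\tilde G_n$ give
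$$E\xi_n^2=\frac1n\int\Phi(1-\Phi)=\frac1{n\sqrt\pi},\qquad \|F_{\tilde G_n}-E_n\|\le\xi_n,\qquad\|F_{\tilde G_n}-F_{G_n}\|\le2\xi_n.\tag{3}$$

Write $\psi_\mu(t)=\int e^{itx}d\mu(x)$ for a measure $\mu$, and $\hat f$ for the same transform of a function $f$. For a distribution function $H$ define
$$J_T(H)=\frac1{2\pi}\int_{-T}^T|\psi_H|^2dt,\qquad \tau_T^2(H)=\frac1{2\pi}\int_{|t|>T}\frac{|\psi_H|^2}{t^2}\,dt .$$
The first lemma shows that the low frequencies of a positive measure control its high frequencies.

**Lemma 1.** *For every distribution function $H$ and every $T>0$,*
$$\tau_T^2(H)\le\frac{\pi^2}{3T^2}J_T(H).\tag{4}$$
*For every finite positive measure $\mu$ and every integer $m\ge1$,*
$$\sum_{|j|\ge m}\frac{|\psi_\mu(j)|^2}{j^2}\le\frac{\pi^2}{3m^2}\sum_{|j|<m}|\psi_\mu(j)|^2.\tag{5}$$

**Proof.** The function
$$L(z)=\frac{\sin^2\pi z}{\pi^2}\Big\{1+\frac1{2z}+z\sum_{j\ge1}(z-j)^{-2}\Big\}$$
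is entire and satisfies $|L(z)|\le C(1+|z|)e^{2\pi|\operatorname{Im}z|}$. Put $f(x)=\max(x,0)-L(x)$. The identity $\sum_{j\in\mathbb Z}(x-j)^{-2}=\pi^2/\sin^2\pi x$ shows that, with $y=|x|$,
$$f(x)=\frac{y\sin^2\pi y}{\pi^2}\Big\{\frac1{2y^2}+\sum_{j\ge1}\frac1{(y+j)^2}-\int_y^\infty\frac{ds}{s^2}\Big\}.$$
The expression in braces is the error of the trapezoidal rule for a convex function. It is nonnegative, and it is $O(y^{-3})$ as $y\to\infty$. Thus $f$ is even, continuous, nonnegative and $O(x^{-2})$, and it vanishes at the integers.

By the Paley–Wiener theorem, the transform of $L$ is supported by $[-2\pi,2\pi]$. Since $f''=\delta_0-L''$, it follows that $\hat f(t)=-t^{-2}$ for $|t|\ge2\pi$. Poisson summation gives
$$0=\sum_jf(j)=\hat f(0)-\sum_{j\ne0}(2\pi j)^{-2},$$
so $\hat f\le\hat f(0)=1/12$.

After rescaling, there is a function $f_T\ge0$ whose transform equals $-t^{-2}$ for $|t|\ge T$ and never exceeds $\pi^2/(3T^2)$. Now (4) follows from
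$$\int\hat f_T|\psi_H|^2dt=2\pi\iint f_T(x-y)\,dH(x)\,dH(y)\ge0.$$
The same argument with the $2\pi$-periodization of $f_m$ gives (5). □

**Theorem 1.** *For every $n$, every $\theta\in\mathbb R^n$ and every $T>0$,*
$$r_n^{1/2}\le\frac{2\pi}{T}\Big\{\frac{J_T(G_n)}3\Big\}^{1/2}+\frac{5e^{T^2/2}}{\sqrt n}.$$

**Proof.** For distribution functions $H$ and $H'$ let $\delta=e^{T^2/2}\|F_H-F_{H'}\|$. In Plancherel's identity
$$\|H-H'\|^2=\frac1{2\pi}\int|\psi_H-\psi_{H'}|^2t^{-2}dt,$$
the range $|t|\le T$ contributes at most $\delta^2$. Therefore
$$\|H-H'\|\le\delta+\tau_T(H)+\tau_T(H'),\qquad J_T(H')^{1/2}\le J_T(H)^{1/2}+T\delta.$$
Applying (4) to $H'$ gives
$$\|H-H'\|\le\frac\pi T\Big\{\frac{J_T(H)}3\Big\}^{1/2}+\tau_T(H)+3e^{T^2/2}\|F_H-F_{H'}\|.\tag{6}$$
Take $H=G_n$ and $H'=\tilde G_n$. The result follows from (4), (3) and Minkowski's inequality. □

Since $J_T\le T/\pi$, the choice $T=S_n$ recovers Edelman's rate. More precisely, bound the indicator of $[-T,T]$ by $2e^{-t^2/(2T^2)}$ and group the means into intervals of length $1/T$. This gives
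$$J_T(G_n)\le CTn^{-2}\,\#\{(i,j):|\theta_i-\theta_j|\le1/T\}.$$
Up to a constant and a remainder of order $(\log n)^{-3}$, Edelman's bound is thus multiplied by the proportion of pairs of means within distance $1/S_n$. The next theorem shows that $J_T$ is the right quantity.

**Theorem 2.** *Let $K_n$ be bounded away from zero with $K_n=o(T_n)$, and let $\Theta_n=\{\theta\in\mathbb R^n:J_{T_n}(G_n)\le K_n\}$. Then*
$$\inf_{\hat G}\sup_{\theta\in\Theta_n}E\|\hat G-G_n\|^2\sim\frac{\pi^2K_n}{3\log n},$$
*where the infimum is over all estimators. The maximum risk of $\tilde G_n$ over $\Theta_n$ is at most $4+o(1)$ times this value.*

**Proof.** The bound for $\tilde G_n$ is Theorem 1 with $T=S_n$. For the minimax upper bound, take the estimator whose derivative has transform $e^{t^2/2}\psi_{E_n}(t)1\{|t|\le S_n\}$. By (4), its risk on $\Theta_n$ is
$$\frac1{2\pi}\int_{-S_n}^{S_n}\frac{e^{t^2}-1}{nt^2}\,dt+\tau_{S_n}^2(G_n)\le T_n^{-5}+\frac{\pi^2K_n}{3S_n^2}.$$
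Projection onto the closed convex set of distribution functions does not increase the loss.

For the lower bound fix $\epsilon\in(0,1)$. Let $G$ have density $g$ proportional to $(\sin bx)^4/x^4$, with $b$ chosen so that $\int g^2=(1-\epsilon)K_n$. Then $b$ is bounded away from zero, $b=o(T_n)$, and $\psi_G$ vanishes outside $[-4b,4b]$. Put $\omega=(1+\epsilon)T_n$ and $\eta=2\pi/\omega$. Let $G^u$ be the law obtained by rounding a variable with law $G$ to the nearest point of $u+\eta\mathbb Z$. Choose $u$ uniformly from $[0,\eta]$, and then sample the means from $G^u$.

Let $s(t)=\sin(\eta t/2)/(\eta t/2)$ and $\chi=s\psi_G$. For fixed $x$, the variable $G^u(x)$ has the law of $G(x+\eta U)$, with $U$ uniform on $[-\frac12,\frac12]$. Hence $\|G^u-G^{u'}\|\le d:=\eta\|g\|$ for all $u,u'$. Moreover, since $\eta b\to0$,
$$V:=\int\operatorname{Var}G^u(x)\,dx=\frac1{2\pi}\int|\psi_G|^2\,\frac{1-s^2}{t^2}\,dt\sim\frac{d^2}{12}.$$

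Poisson summation gives $\psi_{G^u}(t)=\sum_le^{-il\omega u}\chi(t+l\omega)$. For large $n$ only the term $l=0$ is present on $[-T_n,T_n]$, so $J_{T_n}(G^u)\le(1-\epsilon)K_n$. Since $E\|G_n-G^u\|^2=O(1/n)$, the sampled means lie in $\Theta_n$ with probability tending to one.

Let $f_u$ be the density of $F_{G^u}$, and let $\bar f$ be the density with transform $\chi e^{-t^2/2}$. The tails of $g$ give $\bar f(x)\ge cb^{-3}(1+x^4)^{-1}$. Since $\chi,\chi',\chi''$ are bounded, Plancherel's identity yields
$$\int\frac{(f_u-\bar f)^2}{\bar f}\le Cb^3\int_{|t|\ge\omega-4b}(1+t^4)e^{-t^2}dt=o(1/n).$$
Thus, uniformly in $u$, the law of the observations is within $o(1)$ in total variation of a law that does not depend on $u$.

Put $\ell(a,H)=\min(\|a-H\|,2d)^2$. For any fixed $a$, the average of $\ell(a,G^u)$ over $u$ is at least $V$. Indeed, either the truncation never operates, or $\|a-G^u\|\ge d$ for all $u$. Consequently every estimator satisfies
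$$\sup_{\Theta_n}E\|\hat G-G_n\|^2\ge E\ell(\hat G,G_n)-o(d^2)\ge E\ell(\hat G,G^u)-o(d^2)\ge V-o(d^2).$$
Since $d^2/12=\pi^2(1-\epsilon)K_n/\{3(1+\epsilon)^2\log n\}$, letting $\epsilon\to0$ completes the proof. □

## 3. Exact risk and support of $\tilde G_n$

In this section the means may be fixed, or random and independent of the errors. It is assumed that
$$E\|G_n-G\|^2=O(1/n),\quad\text{where }G\text{ is fixed and has a density }g\in L^2.\tag{7}$$
A random sample from such a $G$ satisfies (7) if $G$ has a finite mean, since the expectation is then $n^{-1}\int G(1-G)$.

A *repeated value* is a number that occurs at least twice among $\tilde\theta_1,\dots,\tilde\theta_n$. Let $N_n(I)$ be the number of distinct repeated values in $I$. They will be counted by means of the entire function
$$Z(z)=\int\phi(z-x)\{F_{\tilde G_n}(x)-E_n(x)\}\,dx.$$
This function is not identically zero, because $F_{\tilde G_n}$ is continuous and $E_n$ is not.

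**Lemma 2.** *The bound $|Z(x+iy)|\le\xi_ne^{y^2/2}$ holds, and every $\tilde\theta_i$ is a zero of $Z$. If $z_1\le\dots\le z_N$ are the zeros of $Z$ in a compact interval, listed with multiplicity, then the repeated values in that interval can all be found among the $z_i$ with indices of one parity.*

**Proof.** The bound follows from Schwarz's inequality and (3). The derivative of the squared criterion with respect to $\tilde\theta_i$ is $-2Z(\tilde\theta_i)/n$, so $Z(\tilde\theta_i)=0$.

If two coordinates equal to $a$ are moved to $a\pm s$, the squared criterion changes by $-2s^2Z'(a)/n+O(s^4)$. Hence $Z'(a)\le0$ at every repeated value. The simple zeros with $Z'<0$ all have indices of the same parity, and a multiple zero occupies indices of both parities. □

**Lemma 3.** *Let $k_n\to\infty$, and let $A_n$ be finite sets such that $k_n^{-1}\sum_{a\in A_n}\delta_a$ converges vaguely to a locally finite measure $\lambda$. Let $\lambda'$ be the density of its absolutely continuous part. Suppose that the distributions $H_n$ give mass $o(1/k_n)$ to $I\setminus A_n$ for every bounded interval $I$. Then, for every interval $I$,*
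$$\liminf k_n^2\int_I(H_n-G)^2\ge\frac1{12}\int_{I\cap\{g>0\}}\Big(\frac g{\lambda'}\Big)^2.$$

**Proof.** Let $Q$ be a compact interval containing $N$ points of $A_n$. Almost everywhere on $Q$, the function $H_n$ is within $o(1/k_n)$ of a step function $H$ with at most $N+1$ values.

Fix $s>0$ and put $Q_s=Q\cap\{g\ge s\}$. The subset of $Q_s$ on which $|H-G|\le r$ has $G$-measure at most $2r(N+1)$, and hence length at most $2r(N+1)/s$. It follows that $\int_Q(H-G)^2\ge s^2|Q_s|^3/\{12(N+1)^2\}$. Therefore, if $|Q_s|>0$,
$$\liminf k_n^2\int_Q(H_n-G)^2\ge\frac{s^2|Q_s|^3}{12\lambda(Q)^2}.$$
Take the supremum over rational $s$, and sum over the closed dyadic intervals of a given length contained in $I$. As that length tends to zero, Lebesgue's differentiation theorem and Fatou's lemma give the result. □

One consequence of the Berry–Esseen theorem will be needed. If $Y_1,\dots,Y_n$ are independent, $|Y_i|\le1$, and their sum has variance $s^2$, then
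$$P\Big(\Big|\sum Y_i\Big|\le u\Big)\le C(u+1)/s.\tag{8}$$

In each of the following proofs, events of probability tending to one are specified. Limits are then established along an arbitrary sequence of outcomes in those events. Such limits are uniform on the events, and so hold in probability.

**Theorem 3.** *Under* (7),
$$\limsup_{n\to\infty}\,(\log n)\,r_n\le\frac{\pi^2}3\int g^2.$$
*If also $\inf_xg(x)e^{\epsilon|x|}>0$ for every $\epsilon>0$, then* (1) *holds, and for every bounded interval $I$,*
$$\frac{N_n(I)}{\sqrt{\log n}}\to\frac{|I|}{2\pi}\quad\text{in probability}.$$

**Proof.** Write $T=T_n$. Since $g\in L^2$, we have $J_{S_n}(G)\le\|g\|^2$ and $\tau_{S_n}(G)=o(1/T)$. By (6) with cutoff $S_n$,
$$T\|\tilde G_n-G\|\le\frac{\pi\|g\|}{\sqrt3}+o(1)+3T^{-2}\sqrt n\,(2\xi_n+\|G_n-G\|).\tag{9}$$
The first assertion follows from (3) and (7).

Now assume the tail condition. Choose $\epsilon=\epsilon_n\to0$ so slowly that $\epsilon\ge T^{-1/2}$ and, with $D=\epsilon T$,
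$$g(x)\ge e^{-D-\epsilon|x|/2}\quad\text{for all }x\text{ and all large }n.$$
Write $\alpha\preceq\beta$ if $\alpha\le e^{CD}\beta$ for large $n$, with an absolute constant $C$. Every fixed power of $T$ is $\preceq1$. Put $v=T^2/(2D)$ and $w(z)=e^{-z^2/(2v)}$. For $|y|\le T$,
$$w(x)\le|w(x+iy)|\le e^Dw(x),\qquad e^{\epsilon|x|}w(x)^{1/2}\le e^{D/2}.\tag{10}$$

*Step 1: a point at which $Z$ is not too small.* Let $t=(T^2+20D)^{1/2}$. The convolution of $w(x)e^{itx}$ with the $N(0,s)$ density is
$$q_s(x)=\Big(\frac v{v+s}\Big)^{1/2}\exp\Big\{\frac{-x^2+2ivtx-svt^2}{2(v+s)}\Big\},$$
and
$$\int Z'(x)w(x)e^{itx}dx=\int q_2\,d\tilde G_n-\frac1n\sum q_1(X_i).$$
For large $n$, $|q_2|\le\exp(-t^2+2t^2/v)\le e^{-12D}/n$. Also $\operatorname{Re}q_1(X_i)=\kappa Y_i$, where
$$\kappa\ge\frac{e^{-10D}}{2\sqrt n},\qquad Y_i=e^{-X_i^2/(2v+2)}\cos\frac{vtX_i}{v+1}.$$

The conditional variance of $Y_i$ tends to $1/2$, uniformly for $\theta_i$ in a bounded set. By (7), some fixed interval contains at least half of the means with probability tending to one. Hence (8), (3) and (7) show that the event
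$$\Big|\sum Y_i\Big|\ge\frac{\sqrt n}T,\qquad2\xi_n+\|G_n-G\|\le\frac T{\sqrt n}$$
has probability tending to one. The rest of the argument takes place on this event.

The last integral involving $Z'$ now has modulus $\succeq1/n$. Integration by parts gives $\int|Z|w^{1/2}\succeq1/n$. So there is a real $x_0$ with
$$|Z(x_0)|\,w(x_0)^{1/4}\succeq1/n.\tag{11}$$
Since $|Z|\le1$ on the line, $|x_0|\le T^2$. Jensen's formula on the disc of radius $4T^4$ about $x_0$ shows that $Z$ has at most $CT^8$ zeros in $W=[-T^4,T^4]$. Let $A$ be the set of repeated values in $W$. By Lemma 2, $\tilde G_n$ gives mass at most $CT^8/n$ to $W\setminus A$.

*Step 2: test functions.* The function $b(z)=\tanh\{\pi z/(4T)\}$ is analytic and bounded by one in the strip $|y|\le T$. It has modulus one on the boundary of the strip. For a finite set $B\subset\mathbb R$ put
$$P_B(z)=\prod_{a\in B}b(z-a)^2,\qquad m(B)=\max_{x\in\mathbb R}P_B(x)e^{-\epsilon|x|}.$$
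The following three bounds hold uniformly in the sets involved:
$$|P_B(x+iy)|\preceq m(B)e^{T|y|}\quad\text{if }|x|,|y|\le T\text{ and }m(B)\ge1/n;\tag{12}$$
$$m(B)\preceq1/n+m(B')\quad\text{if }B'\supset B\text{ and }\#(B'\setminus B)\le2;\tag{13}$$
$$m(B)\preceq1/n+\max_{a\in A}P_B(a).\tag{14}$$
An empty maximum is read as zero.

In proving these it may be assumed that $m(B)\ge1/n=e^{-T^2}$. By (10), $|P_Bw|\preceq m(B)$ on the real line and $|P_Bw|\preceq1$ on the boundary of the strip. The three lines theorem gives $|P_Bw|\preceq m(B)^{1-|y|/T}\le m(B)e^{T|y|}$, and (12) follows.

Let the maximum defining $m(B)$ be attained at $x_1$, so that $|x_1|\le T^2/\epsilon\le T^3$. Put $p(z)=P_B(z)w(z-x_1)$ and $p_1=p(x_1)\ge1/n$. By maximality and (10),
$$p(x)\preceq p_1w(x-x_1)^{1/2},\qquad|p(x\pm iT)|\preceq w(x-x_1).\tag{15}$$
As before, $|p(x+iy)|\preceq p_1e^{T|y|}$. Cauchy's estimate on discs of radius $1/T$ gives $|p'|\preceq p_1$ on the line. Thus $P_B\ge p\ge p_1/2$ on an interval centered at $x_1$ of length $\ell$, where $1\preceq\ell\le1$. This interval contains a point at distance at least $\ell/4$ from any two given points. Evaluating $P_{B'}$ there proves (13).

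The same interval gives $\int p\,dG\succeq p_1e^{-\epsilon|x_1|/2}$. By (15) and a shift of contour,
$$|\hat p(s)|\preceq\min(p_1,e^{-T|s|})\le p_1^{1/2}e^{-T|s|/2}.$$
Use $e^{-T|s|/2}\le e^{-s^2/2}$ and Schwarz's inequality for $|s|\le T$, and use $|\psi_{\tilde G_n}-\psi_G|\le2$ for $|s|>T$. This yields
$$\Big|\int p\,d(\tilde G_n-G)\Big|\preceq p_1^{1/2}\big\{T^{3/2}\|F_{\tilde G_n}-F_G\|+e^{-T^2/2}\big\}\preceq(p_1/n)^{1/2}.$$
Combining this with the lower bound for $\int p\,dG$ and multiplying by $e^{-\epsilon|x_1|/2}$ gives
$$m(B)\preceq\{m(B)/n\}^{1/2}+\int p\,d\tilde G_n.$$
Hence $m(B)\preceq1/n+\int p\,d\tilde G_n$. The set $W\setminus A$ contributes at most $CT^8/n$ to the integral, and $p\le w(T^4-T^3)\le1/n$ outside $W$. This proves (14).

*Step 3: comparison with $Z$.* For real $x$, form $A_x$ by deleting from $A$ its smallest element $\ge x$ and its largest element $<x$, where these exist. Let $z_1\le\dots\le z_N$ be the zeros of $Z$ in $W$. On the boundary of the strip, $|Z|\le\xi_n\sqrt n\le T$. The maximum principle therefore gives $|Z(x)|\le T\prod_i|b(x-z_i)|$.

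By Lemma 2, the elements of $A$ can be given indices of one parity. Pair each $z_i\in A_x$ with $z_{i-1}$ if $z_i\ge x$, and with $z_{i+1}$ otherwise. The indices so used are distinct, and each partner lies between $z_i$ and $x$. Since $|b(s)|$ increases with $|s|$ on the line,
$$|Z(x)|\le TP_{A_x}(x).\tag{16}$$

By (14), $m(A)\preceq1/n$, and then $m(A_x)\preceq1/n$ by (13). So $|Z(x)|\preceq e^{\epsilon|x|}/n$ for all $x$. Comparison with (11) shows that $u=|x_0|/T$ satisfies $u^2/4-u\le C$. Hence $|x_0|\le CT$.

*Step 4: the local count.* Let $A^0$ be any set of $\lceil KD\rceil$ points of $A\cap[-T/2,T/2]$, where $K$ is a constant to be chosen. Put $B=A\setminus A^0$. Step 3 shows that $b(x_0-a)^2\le e^{-c}$ for $a\in A^0$, with an absolute $c>0$. By (11), (16) and (13),
$$e^{cKD}/n\preceq m(A_{x_0}\setminus A^0)\preceq1/n+m(B),$$
with constants that do not depend on $K$.

Fix $K$ so large that this forces $m(B)\ge1/n$ and allows the term $1/n$ in (14) to be absorbed. As $P_B$ vanishes on $B$, there is then a point $a^*\in A^0$ with $P_B(a^*)\succeq m(B)$. The zeros of $P_B$ are double, and the mean of $|y|$ on a circle of radius $\rho$ about $a^*$ is $2\rho/\pi$. Jensen's formula and (12) give
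$$\sum_{a\in A\setminus A^0}\log^+\frac\rho{|a-a^*|}\le\frac{T\rho}\pi+CD,\qquad0<\rho\le1.\tag{17}$$

With $\rho=1$, this shows that a fixed interval of length $1/2$ contains $O(T)$ points of $A$. So the measures $N_n/T$ are vaguely relatively compact. Let $\lambda$ be a subsequential limit, and let $x$ belong to its support. Take for $A^0$ the points of $A$ nearest to $x$. Since $D=o(T)$, we have $a^*\to x$. Truncate the logarithm in (17), pass to the limit, and remove the truncation. The result is
$$\int_0^\rho\lambda[x-s,x+s]\,\frac{ds}s=\int\log^+\frac\rho{|a-x|}\,d\lambda(a)\le\frac\rho\pi .$$
In particular $\lambda[x-\rho/2,x+\rho/2]\le C\rho$, so $\lambda$ is absolutely continuous. Letting $\rho\to0$ shows that $\lambda'\le1/(2\pi)$ almost everywhere.

Along the subsequence, Lemma 3 and (9) now give
$$\frac{\pi^2}3\int g^2\le\frac1{12}\int\Big(\frac g{\lambda'}\Big)^2\le\liminf T^2\|\tilde G_n-G\|^2\le\limsup T^2\|\tilde G_n-G\|^2\le\frac{\pi^2}3\int g^2.$$
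Equality holds throughout, so $\lambda'=1/(2\pi)$ almost everywhere. This proves the assertion about $N_n$. It also shows that $T^2\|\tilde G_n-G_n\|^2\to(\pi^2/3)\int g^2$ in probability. Fatou's lemma and the first assertion yield (1). □

The theorem covers, for example, Student distributions with more than one degree of freedom. For bounded means the estimator resolves finer detail. By translation, the interval containing the means may be taken to be symmetric.

**Theorem 4.** *Assume* (7). *Suppose that all the means lie in $[-M,M]$ and that $g>0$ almost everywhere on this interval. Then* (2) *holds, and for every bounded interval $I$,*
$$\frac{\log\log n}{\log n}\,N_n(I)\to\int_{I\cap(-M,M)}\frac{dx}{2\pi\sqrt{M^2-x^2}}\quad\text{in probability}.$$

**Proof.** The assumptions force $G$ to be supported by $[-M,M]$. Put $k=\log n/\log\log n$. Then $C^k=n^{o(1)}$, and $j!=n^{\alpha+o(1)}$ whenever $j\sim\alpha k$. The event
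$$\Omega_n=\{2\xi_n+\|G_n-G\|\le n^{-1/2}\log^2n\}$$
has probability $1-O(\log^{-4}n)$. By (6) with $T=1$, $\|\tilde G_n-G_n\|\le C+C\xi_n$. So the complement of $\Omega_n$ contributes $o(k^{-2})$ to $r_n$.

Let $h_j$ be the orthonormal Hermite functions. They satisfy $|h_j|\le1$ and $\|h_j'\|^2=j+\frac12$, and their generating function reads
$$\phi(z-x)=\sum_{j\ge0}e_j(z)h_j(x),\qquad e_j(z)=\frac{z^je^{-z^2/4}}{(4\pi)^{1/4}\sqrt{2^jj!}}.\tag{18}$$
In particular, $\int h_j\,dF_H=\int e_j\,dH$.

*Step 1: agreement of moments on $\Omega_n$.* Fix $\epsilon\in(0,1/3)$, and take an even integer $l\sim(1-\epsilon)k$. Integration by parts gives
$$\Big|\int e_j\,d(\tilde G_n-G)\Big|\le\sqrt{j+1}\,n^{-1/2}\log^2n.$$
A polynomial $P$ of degree at most $l$ that is bounded by one on $[-M,M]$ has coefficients bounded by $C^l$. For large $n$, every such polynomial therefore satisfies
$$\Big|\int P(\theta)e^{-\theta^2/4}d(\tilde G_n-G)\Big|\le n^{-\epsilon/3}.$$

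Let $\mathsf T_j$ be the Chebyshev polynomials, and put $M'=M+\epsilon$. Since $1+\mathsf T_l\ge0$ on the line,
$$\int_{|\theta|>M'}\mathsf T_l(\theta/M)e^{-\theta^2/4}d\tilde G_n\le3.$$
The ratio $\mathsf T_l(x)/x^l$ increases on $[1,\infty)$. Thus $|\mathsf T_j(\theta/M')|\le(M/M')^l\,\mathsf T_l(\theta/M)$ for $j\le l$ and $|\theta|>M'$. It follows that
$$\int_{[-M',M']}\mathsf T_j(\theta/M')e^{-\theta^2/4}d(\tilde G_n-G)=O(e^{-ck}),\qquad j\le l.$$

Under the substitution $\theta=M'\cos u$, these integrals are Fourier coefficients of a bounded measure. The Fourier coefficients of $\exp(M'^2\cos^2u/4)$ decrease faster than any power. Multiplication by this function removes the weight and gives
$$\int_{[-M',M']}\mathsf T_j(\theta/M')\,d(\tilde G_n-G)=O(k^{-10}),\qquad j\le(1-2\epsilon)k.\tag{19}$$

The case $j=0$ shows that $\tilde G_n$ has mass $O(k^{-10})$ outside $[-M',M']$. This bounds $|\tilde G_n-G|$ for $M'<|x|\le\log n$. For $|x|>\log n$ use $\tilde G_n\le2F_{\tilde G_n}$ and $1-\tilde G_n\le2(1-F_{\tilde G_n})$, together with the bound on $\|F_{\tilde G_n}-F_G\|$ and the normal tails of $F_G$. Altogether,
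$$\int_{|x|>M'}(\tilde G_n-G)^2=o(k^{-2}).\tag{20}$$

*Step 2: the upper bound.* Move the mass of $\tilde G_n$ outside $[-M',M']$ to the nearer endpoint. Let $\mu$ be the even measure on the circle whose image under $u\mapsto M'\cos u$ is twice the resulting distribution. The corresponding measure for $G$ has the square integrable density $\gamma(u)=M'|\sin u|\,g(M'\cos u)$.

Let $\Delta$ be the odd periodic function equal to $(G-\tilde G_n)(M'\cos u)$ on $(0,\pi)$. Its distributional derivative is $\mu-\gamma$. Fix a trigonometric polynomial $v\ge0$, and put $m=\lfloor(1-3\epsilon)k\rfloor$. By (19), the Fourier coefficients of $v\Delta$ and of $v(\mu-\gamma)$ of order below $m$ are $O(k^{-10})$.

For the remaining coefficients use $(v\Delta)'=v\mu-v\gamma+v'\Delta$, and apply (5) to the positive measure $v\mu$. The Fourier tail of $v\gamma$ tends to zero in $L^2$. With $\|\cdot\|_\circ$ denoting the norm of $L^2(-\pi,\pi)$, this gives
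$$m\|v\Delta\|_\circ\le\frac\pi{\sqrt3}\|v\gamma\|_\circ+\|v'\Delta\|_\circ+o(1).$$
The case $v=1$ shows that $\|\Delta\|_\circ\to0$, so the term $\|v'\Delta\|_\circ$ may be dropped.

Given an interval $I$, let $v^2$ tend to $M'|\sin u|1_I(M'\cos u)$ from above, boundedly and almost everywhere. Change variables, use (20), and let $\epsilon\to0$. On $\Omega_n$ we obtain
$$\limsup k^2\int_I(\tilde G_n-G)^2\le\frac{\pi^2}3\int_I(M^2-x^2)g^2(x)\,dx.\tag{21}$$
With $I=\mathbb R$, this proves the upper bound in (2).

*Step 3: the number of zeros.* Write $\bar h_j=n^{-1}\sum_ih_j(X_i)$. By (18),
$$Z'(z)=\sum_j\rho_je_j(z),\qquad\rho_j=\int e_j\,d\tilde G_n-\bar h_j.$$
For even $j$ we have $e_j\ge0$ on the line, so $\rho_j\ge-\bar h_j$. It will be shown that one of two consecutive even averages is appreciably negative.

Fix $\epsilon>0$, and take an even $j\sim(1+\epsilon)k$. Conditionally on the means, $\bar h_j$ and $\bar h_{j+2}$ have expectations $O(n^{-1/2-\epsilon/3})$. The recurrence
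$$h_j(x)+\beta h_{j+2}(x)=\Big(\frac2{j+1}\Big)^{1/2}xh_{j+1}(x),\qquad\beta=\Big(\frac{j+2}{j+1}\Big)^{1/2},$$
therefore shows that $\bar h_j+\beta\bar h_{j+2}=O_p(n^{-1/2}j^{-1/2})$.

On the other hand, for even $j$,
$$j^{1/4}h_j(x)=\pm c_0\cos(\sqrt{2j+1}\,x)+o(1)$$
uniformly on bounded sets, with $c_0>0$ [Szegő (1975), Section 8.22]. The conditional variance of $h_j(X_i)$ is thus at least $cj^{-1/2}$. By (8), $|\bar h_j|\ge n^{-1/2}j^{-1/3}$ with probability tending to one. Hence, with probability tending to one, $\bar h_j$ and $\bar h_{j+2}$ have opposite signs and
$$\max(\rho_j,\rho_{j+2})\ge\tfrac12n^{-1/2}j^{-1/3}.$$

Apply Cauchy's estimates, first to $e^{z^2/4}Z'(z)$ and then to $Z$. They give a point $z_0$ with $|z_0|\le2$ and $|Z(z_0)|\ge n^{-1-\epsilon}$. Let $N$ be the number of zeros of $Z$ in a fixed interval $[-r,r]$. On $\Omega_n$, Jensen's formula on the disc of radius $\sqrt k$ about $z_0$ yields
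$$N\log\frac{\sqrt k}{r+2}\le\log\xi_n+\tfrac12(\sqrt k+2)^2+(1+\epsilon)\log n\le\{\tfrac12+\epsilon+o(1)\}\log n.$$
Thus $N\le\{1+2\epsilon+o(1)\}k$. Letting $\epsilon$ tend to zero slowly, we obtain subsets of $\Omega_n$, of probability tending to one, on which $N\le\{1+o(1)\}k$ for every fixed $r$.

*Step 4: conclusion.* By Lemma 2, on these events the measures $N_n/k$ are vaguely relatively compact, and every limit $\lambda$ has total mass at most $1/2$. The values that are not repeated carry mass $O(k/n)$ in any bounded interval, so Lemma 3 applies. Comparing it with (21) for every $I$ gives
$$\lambda'(x)\ge\frac1{2\pi\sqrt{M^2-x^2}}\quad\text{for almost every }x\in(-M,M).$$
The right side has integral $1/2$, so it is the density of $\lambda$. This proves the assertion about $N_n$.

Lemma 3 now supplies the lower bound matching (21). Hence $k^2\|\tilde G_n-G_n\|^2$ converges in probability to the constant in (2), and Fatou's lemma completes the proof. □

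## 4. Discussion

Theorems 3 and 4 have a common interpretation. A staircase with steps of width $h(x)$ approximates a distribution function of slope $g(x)$ with integrated squared error at best about $\int g^2h^2/12$. The limits (1) and (2) are exactly this quantity, with $h$ equal to the reciprocal of the density of repeated values. To first order, then, all the error of $\tilde G_n$ is due to its discreteness.

It follows that further smoothness of $g$ does not reduce the risk of $\tilde G_n$. These theorems do not assert that the estimator is best at a fixed $G$. For instance, the Fourier estimator in the proof of Theorem 2 has risk $o(1/\log n)$ under (7). The optimality established here is the minimax statement of Theorem 2. Since $K_n/T_n$ may tend to zero arbitrarily slowly, that theorem also shows that no estimator improves Edelman's rate uniformly over $\mathbb R^n$.

For densities between the two classes treated, such as the normal and the Laplace, only the upper bound in Theorem 3 has been proved. The corresponding questions for the maximum likelihood estimator are not settled here. Finally, all the limits are taken on a logarithmic scale, and no claim is made about their accuracy at moderate sample sizes.
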